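# Bayes map iterated filtering under an arbitrary cooling schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayes map iterated filtering is shown to concentrate on the maximum likelihood estimator if and only if its perturbation scale tends to zero. The scale need not be monotone, summable or of any prescribed rate. Log concavity is replaced by Dini continuity near a well separated maximum, and no weaker modulus of continuity suffices. We also obtain the exponential speed of concentration and an exact criterion for almost sure convergence. At a nondegenerate maximum we prove a Gaussian approximation in total variation for every vanishing schedule.

*Keywords:* Iterated filtering, Bayes map, Cooling schedule, Dini continuity, Bernstein–von Mises theorem

## 1. Introduction

Iterated filtering maximizes the likelihood of a latent variable model by filtering the data repeatedly while the parameter performs a random walk with shrinking steps. It was introduced by Ionides et al. (2006). Ionides et al. (2015) recast it as a perturbed form of data cloning (Lele et al., 2007). They analyzed it by letting the number of iterations grow at a fixed perturbation scale and then sending the scale to zero. Nguyen (2016) treated a varying scale $\sigma_n$, assuming a strongly concave log likelihood and $\sum\sigma_n^2<\infty$. Gerber and Douc (2022) proved consistency for multimodal objectives with polynomially decaying scales, using Student perturbations at a sparse sequence of times. Chen et al. (2024) developed that approach for state-space models and iterated filtering on compact parameter sets, allowing any polynomial rate of decay, and Wheeler et al. (2025) extended it to panel models. The theories of Gerber and Douc and of Chen et al. also cover random streams of data, which we do not consider.

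These results give sufficient conditions for consistency. We determine exactly which Gaussian schedules work, and what the iterates look like.

- Convergence in probability holds if and only if $\sigma_n\to0$. An explicit integer $m_n$, computed from the schedule, gives the exponential speed and decides almost sure convergence. For nonincreasing schedules the almost sure criterion is $\sigma_n\log n\to0$ (Theorem 6).
- At a nondegenerate maximum, every vanishing schedule gives asymptotically Gaussian iterates, with an explicit covariance of order $1/m_n$ (Theorem 9).
- The Dini condition in Theorem 6 is optimal. For every other modulus of continuity, some vanishing schedule repeatedly drives almost all the mass away from the unique maximizer of some log likelihood with that modulus (Theorem 12).

As in Nguyen (2016), the object of study is the exact recursion, without Monte Carlo error. Section 2 defines it, and Section 3 contains the results and their proofs.

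## 2. Problem definition

Let $\ell:\mathbb R^d\to[-\infty,\infty)$ be a measurable log likelihood with finite supremum $\ell_\star$, and put $V=\ell_\star-\ell$. Let $\pi_0$ be any probability measure on $\mathbb R^d$. A *schedule* is any sequence of positive numbers $\sigma_1,\sigma_2,\dots$. Writing $\phi_\sigma$ for the $\mathcal N(0,\sigma^2I_d)$ density, the Bayes map iterates are

$$
\pi_n(d\theta)\propto e^{\ell(\theta)}\,(\pi_{n-1}*\phi_{\sigma_n})(\theta)\,d\theta,\qquad n\ge1. \tag{1}
$$

Any other positive definite perturbation covariance reduces to $I_d$ by a linear change of coordinates. The statement to be improved is the following.

**Theorem 1** (Nguyen, 2016, Theorem 11). *Let $\ell$ be twice differentiable, with the spectrum of $\nabla^2\ell$ everywhere in a fixed compact subinterval of $(-\infty,0)$, and with maximizer $\theta_\star$. If $\pi_0$ has a density, $\sum\sigma_n^2<\infty$ and $\Theta_n\sim\pi_n$, then $\Theta_n\to\theta_\star$ almost surely.*

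Only the marginal laws of the $\Theta_n$ are specified here. We take almost sure convergence in its strongest sense: it must hold for every joint law with these marginals.

For time series, the algorithm of Ionides et al. (2015) perturbs the parameter several times in each pass through the data. Our sufficiency result covers this as well. Fix $N\ge1$ and a measurable $\breve\ell:(\mathbb R^d)^N\to[-\infty,\infty)$ with $\breve\ell(\theta,\dots,\theta)=\ell(\theta)$. It represents the log likelihood when the parameter varies within a pass. Under a probability $P$ with expectation $E$, let $X_0\sim\pi_0$ and the variables $\xi_{k,j}\sim\mathcal N(0,I_d)$ be independent. Set

$$
X_{k,0}=X_{k-1},\qquad X_{k,j}=X_{k,j-1}+\sigma_k\xi_{k,j}\quad(1\le j\le N),\qquad X_k=X_{k,N}.
$$

Let $\mathcal F_k$ be generated by the walk up to the end of iteration $k$, and define

$$
V_k=\ell_\star-\breve\ell(X_{k,1},\dots,X_{k,N}),\qquad dQ_n\propto\exp\Big(-\sum_{k=1}^nV_k\Big)dP .
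$$

From now on $\pi_n$ is the law of $X_n$ under $Q_n$. For $N=1$ this is (1).

The schedule enters our bounds through

$$
m_n=\max\Big\{m\in\{1,\dots,n\}:\ m\sum_{k=n-m+2}^{n}\sigma_k^2\le1\Big\}. \tag{2}
$$

One can think of $m_n$ as the number of data clones that $\pi_n$ still remembers. We use three consequences of the definition.

- $m_n\to\infty$ if and only if $\sigma_n\to0$.
- $n-m_n\to\infty$. Indeed, $n-m_n+2\le k\le n$ forces $m_n\le\sigma_k^{-2}$, which bounds $n$ for each fixed $k$.
- If $m_n<n$, then by maximality

$$
\sum_{k=n-m_n+1}^n\sigma_k^2>\frac1{m_n+1}. \tag{3}
$$

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function $f$ has modulus $\omega$ if $|f(x)-f(y)|\le\omega(|x-y|)$ for all $x,y$. The modulus is *Dini* if $\int_0^1\omega(r)r^{-1}dr<\infty$. Every Hölder modulus is Dini. Positive constants $c,C$ may change from line to line. They may depend on the model, the prior and the schedule, but not on time indices.

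## 3. Main results

Let $\mathcal M$ be the set of maximizers of $\ell$, and let $\operatorname{dist}(\theta)$ be the distance from $\theta$ to $\mathcal M$.

**Assumption 2.** *$\mathcal M$ is nonempty and compact, and $\inf\{V(\theta):\operatorname{dist}(\theta)>\delta\}>0$ for every $\delta>0$.*

**Assumption 3.** *For some $\eta>0$, the function $\min(\ell_\star-\breve\ell,2\eta)$ is bounded and has a Dini modulus $\omega$ for the distance $\max_j|\theta_j-\theta_j'|$.*

For $N=1$, and given Assumption 2, it is enough that $\ell$ have a Dini modulus on some neighborhood $\{\operatorname{dist}\le2r_0\}$. To see this, take $2\eta\le\inf_{\operatorname{dist}>r_0}V$. Two points within $r_0$ of each other then either both lie in that neighborhood or both have $V\ge2\eta$, so a multiple of the local modulus works. Away from $\mathcal M$ the likelihood may thus be multimodal, discontinuous or zero. In particular, the hypotheses of Theorem 1 imply both assumptions.

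Put $W=\min(V,2\eta)$. We may take $\omega$ bounded and, after decreasing $\eta$, suppose that the set $\{W<\eta\}$ is bounded. We begin with a classical Gaussian estimate.

**Lemma 4.** *Let $S_0=0,S_1,\dots,S_s$ have independent $\mathcal N(0,v_kI_d)$ increments, and let $\gamma_0=0,\gamma_1,\dots,\gamma_s$ be deterministic. For $r>0$,*

$$
P\Big(\max_{k\le s}|S_k-\gamma_k|\le r\Big)\ge\exp\Big(-\frac{\pi^2d^2}{8r^2}\sum_kv_k-\sum_k\frac{|\gamma_k-\gamma_{k-1}|^2}{2v_k}\Big).
$$

*Proof.* For a scalar Brownian motion $B$, stop the martingale $e^{\pi^2t/(8a^2)}\cos(\pi B_t/(2a))$ when $|B|$ reaches $a$. This gives $P(\sup_{t\le v}|B_t|\le a)\ge e^{-\pi^2v/(8a^2)}$. Taking $a=r/\sqrt d$ in each coordinate proves the case $\gamma=0$. Shifting the path by $\gamma$ produces the second term in the exponent, together with the exponential of a linear functional of the path. The tube is symmetric, so that exponential can be replaced by a hyperbolic cosine, which is at least one. $\square$

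The next lemma says that, under $Q_n$, the remainder of a path is on average hardly worse than its current position.

**Lemma 5.** *Suppose Assumptions 2 and 3 hold, $\sigma_n\to0$ and $0<\epsilon<\eta$. There are constants $C$ and $m_*$ such that the following holds with $e_m=C\{\omega(m^{-1/8})+m^{-1/4}\}$. Let $m=n-k\ge m_*$, and let $U$ be a function of $(\xi_{i,j})_{k<i\le n,\ j\le N}$. If $k\ge1$, then on $\{W(X_k)<\eta\}$,*

$$
E_{Q_n}\Big[e^{U+\sum_{i=k+1}^nW(X_i)}\,\Big|\,\mathcal F_k\Big]\le(Ee^{2U})^{1/2}\exp\big\{m\max(W(X_k),\epsilon)+me_m\big\}. \tag{4}
$$

*If $k=0$, then*

$$
E_{Q_n}\,e^{U+\sum_{i=1}^nW(X_i)}\le C(Ee^{2U})^{1/2}e^{\epsilon n}. \tag{5}
$$

*Proof.* Given $X_k=x$, the left side of (4) equals

$$
\frac{E\big[\exp\{U+\sum_{i=k+1}^n(W(X_i)-V_i)\}\mid X_k=x\big]}{E\big[\exp\{-\sum_{i=k+1}^nV_i\}\mid X_k=x\big]}.
$$

Let $O_i=\max_{1\le j\le N}|X_{i,j}-X_i|$. These variables are independent under $P$, and $W(X_i)\le V_i+\omega(O_i)$. Since $\omega$ is bounded and $\omega(\sigma t)\le(1+t)\omega(\sigma)$, we have $Ee^{2\omega(O_i)}\le1+C\omega(\sigma_i)$. By the Cauchy–Schwarz inequality, the numerator is at most $(Ee^{2U})^{1/2}\exp\{C\sum_{i=k+1}^n\omega(\sigma_i)\}$.

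For the denominator, fix $\theta_\star\in\mathcal M$ and $\rho>0$ with $\omega(2\rho)\le\epsilon/2$. Put $r=m^{-1/8}$, and take $m_*$ large enough that $\omega(r)<\eta$. Let $\tau$ be the first $i\in(k,n]$ with $\sigma_i>m^{-1/4}$, or $n+1$ if there is none. Restrict the expectation to paths with the following properties, omitting the last two if $\tau=n+1$.

1. All points of iterations $k+1,\dots,\tau-1$ are within $r$ of $x$.
2. $|X_{\tau,1}-\theta_\star|\le\rho$.
3. All later points up to $X_n$ are within $\rho$ of $X_{\tau,1}$.

By Lemma 4, the first property has probability at least $\exp(-Cm^{3/4})$. Since $x$ lies in a bounded set and $m^{-1/4}<\sigma_\tau\le\sup_i\sigma_i$, the second has conditional probability at least $\exp(-Cm^{1/2})$. By Lemma 4 again, the third has conditional probability at least $\exp(-C\sum_{i=\tau}^n\sigma_i^2)$.

On these paths the truncation in Assumption 3 is inactive. Hence $V_i\le W(x)+\omega(r)$ for $k<i<\tau$, and $V_i\le\epsilon/2$ for $i\ge\tau$. Also $\sigma_i\le r$ for $k<i<\tau$. The logarithm of the ratio is therefore at most

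$$
\tfrac12\log Ee^{2U}+(\tau-k-1)W(x)+Cm\,\omega(r)+Cm^{3/4}+\sum_{i=\tau}^n\{\epsilon/2+C\sigma_i^2+C\omega(\sigma_i)\}.
$$

As $\sigma_i\to0$, the last sum is at most $(n-\tau+1)\epsilon+C$. This proves (4).

For (5), use unconditional expectations and take $\tau=1$. The first property is then void and the second has a fixed positive probability. $\square$

**Theorem 6.** *Suppose Assumptions 2 and 3 hold.*

*(a) If $\sigma_n\to0$, then for every $\delta>0$ there are $c,C>0$ such that*

$$
\pi_n(\operatorname{dist}>\delta)\le Ce^{-cm_n}\qquad\text{for all }n\ge 1 .
$$

*Suppose further that $N=1$ and $\mathcal M$ is finite.*

*(b) We have $\pi_n(\operatorname{dist}>\delta)\to0$ for all $\delta>0$ if and only if $\sigma_n\to0$. In that case, for every $c>0$ there is $\delta>0$ such that $\pi_n(\operatorname{dist}>\delta)\ge e^{-cm_n}$ for all large $n$.*

*(c) We have $\operatorname{dist}(\Theta_n)\to0$ almost surely for every joint law with $\Theta_n\sim\pi_n$ if and only if*

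$$
\sum_ne^{-cm_n}<\infty\qquad\text{for every }c>0. \tag{6}
$$

*Condition (6) holds if $\sum\sigma_n^q<\infty$ for some $q>0$, or if $\sigma_n\log n\to0$. For nonincreasing schedules it is equivalent to $\sigma_n\log n\to0$.*

*Proof.* (a) Put $M=m_n$. We prove the stronger bound

$$
Q_n(A_n)\le Ce^{-cM},\qquad A_n=\Big\{\max_{n-M<k\le n}\operatorname{dist}(X_k)>\delta\Big\}. \tag{7}
$$

Since $m_n\to\infty$, we may suppose that $M$ is large. Let

$$
O=\max_{n-M<k\le n}|X_k-X_{n-M+1}|,\qquad c_0=\frac{\delta^2}{64dN},\qquad U=c_0M\,\mathbf 1\{O>\delta/4\}.
$$

By (2), the increments in $O$ have total variance at most $N/M$ in each coordinate. The Gaussian maximal inequality gives $P(O>\delta/4)\le2de^{-2c_0M}$, so $Ee^{2U}\le1+2d$.

Define $\epsilon$ by $5\epsilon=\min\{c_0,\ \eta,\ \inf_{\operatorname{dist}>\delta/2}W\}$, and consider the backward averages

$$
a_m=\frac1m\Big(U+\sum_{i=n-m+1}^nW(X_i)\Big),\qquad M\le m\le n.
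$$

On $A_n$, either $O>\delta/4$ or all of $X_{n-M+1},\dots,X_n$ have $\operatorname{dist}>\delta/2$. In both cases $a_M\ge5\epsilon$.

For $M\le m<n$, put $w_m=W(X_{n-m})$ and

$$
G_m=m\,\{a_m-\max(w_m,\epsilon)-e_m\}_+\,\mathbf 1\{w_m<\eta\}.
$$

By (4), $E_{Q_n}e^{G_m}\le C_0:=1+\sqrt{1+2d}$. Let $\Phi(a)=\min\{\max(a,2\epsilon),\eta\}$. We claim that

$$
\Phi(a_m)-\Phi(a_{m+1})\le\frac2{m+1}\Big(e_m+\frac{G_m}m\Big). \tag{8}
$$

Note that $a_{m+1}=(ma_m+w_m)/(m+1)$. If $w_m\ge\eta$, then $a_{m+1}\ge\min(a_m,\eta)$ and the left side of (8) is nonpositive. It is also nonpositive if $a_m\le2\epsilon$. In the remaining case it is at most $(a_m-w_m)_+/(m+1)$, and $a_m>2\epsilon$ gives $(a_m-w_m)_+\le2\{a_m-\max(w_m,\epsilon)\}_+$. This proves (8).

Summing over $m$,

$$
\Phi(a_M)\le\Phi(a_n)+2\sum_{m\ge M}\frac{e_m}m+\frac2M\bar G,\qquad\bar G=\sum_{m=M}^{n-1}\frac M{m(m+1)}G_m .
$$

The Dini condition gives $\sum e_m/m<\infty$, so the middle term is at most $\epsilon$ for large $M$. Hence, on $A_n$, either $a_n>2\epsilon$ or $\bar G\ge\epsilon M$. By (5), the first event has $Q_n$-probability at most $Ce^{-\epsilon n}$. The weights in $\bar G$ sum to at most one, so Jensen's inequality gives $E_{Q_n}e^{\bar G}\le C_0$. The second event thus has probability at most $C_0e^{-\epsilon M}$. This proves (7).

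(b) Take $\delta$ so small that $\omega(4\delta)<2\eta$ and distinct maximizers are more than $6\delta$ apart. For $1\le m\le n$, put

$$
v=\sum_{k=n-m+1}^n\sigma_k^2,\qquad A=\{\operatorname{dist}(X_k)\le\delta\text{ for }n-m<k\le n\}.
$$

Fix a unit vector $u$. Shift each of the last $m$ increments $X_k-X_{k-1}$ by $\pm3\delta u\sigma_k^2/v$, with the same sign for all $k$. This multiplies the Gaussian density of the path by

$$
\exp\{\mp3\delta\,u^\top(X_n-X_{n-m})/v-9\delta^2/(2v)\}.
$$

A shifted path from $A$ ends in $\{\operatorname{dist}>\delta\}$ and has $V\le\omega(4\delta)$ at its last $m$ points. Averaging over the two signs, and using $V\ge0$ and $\cosh\ge1$, we obtain

$$
\pi_n(\operatorname{dist}>\delta)\ge\exp\Big\{-\frac{9\delta^2}{2v}-m\,\omega(4\delta)\Big\}\,Q_n(A). \tag{9}
$$

Take $m=1$. If the left side tends to zero, then $Q_n(A)\to1$, and (9) forces $\sigma_n\to0$. The converse is (a).

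Now let $\sigma_n\to0$ and take $m=m_n$. Then $Q_n(A)\to1$ by (7), and $1/v<m_n+1$ for large $n$ by (3). Choosing $\delta$ with $9\delta^2/2+\omega(4\delta)<c$ gives the lower bound.

(c) Condition (6) implies $m_n\to\infty$, so sufficiency follows from (a) and the first Borel–Cantelli lemma. Conversely, take the $\Theta_n$ independent. Almost sure convergence then gives $\sum_n\pi_n(\operatorname{dist}>\delta)<\infty$ for every $\delta$, and (b) yields (6).

Each of the two explicit conditions implies $\sum_ke^{-c/\sigma_k}<\infty$ for all $c>0$. If $m_n=m<n$, then by (3) some $k\in(n-m,n]$ has $\sigma_k>1/(m+1)$. Therefore

$$
\#\{n:m_n=m\}\le1+m\,e^{c(m+1)/2}\sum_ke^{-c/(2\sigma_k)},
$$

and (6) follows.

Finally, for a nonincreasing schedule, (2) gives $m_n\le1+1/\sigma_n$. Under (6) the nonincreasing sequence $e^{-c/\sigma_n}$ is then summable, so $ne^{-c/\sigma_n}$ is bounded. Thus $\limsup\sigma_n\log n\le c$ for every $c>0$. $\square$

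Theorem 1 is a special case of part (c). We turn to the shape of $\pi_n$, and take $N=1$ for the rest of the paper. The next assumption replaces Assumption 3 and requires no continuity except at the maximizer.

**Assumption 7.** *$\mathcal M=\{\theta_\star\}$, and $V(\theta_\star+u)=\frac12u^\top Hu+o(|u|^2)$ as $u\to0$, with $H$ positive definite.*

We use the drift and minorization method for positive operators, as developed by Champagnat and Villemonais (2016), Bansaye et al. (2019) and Del Moral et al. (2021), and prove all that is needed. The difficulty is to obtain constants that are uniform along an arbitrary schedule. Blocks of length $m_n$ achieve this.

Suppose Assumptions 2 and 7 hold and $\sigma_n\to0$. Translate so that $\theta_\star=0$. Then $V(x)\ge c\min(|x|^2,1)$. Let $F_n$ be the density of $\sqrt{m_n}\,X_n$ under $Q_n$. For large $n$, write

$$
m=m_n,\quad n'=n-m,\quad\lambda=\sqrt{m/m_{n'}},\quad r=m\sum_{k=n'+1}^n\sigma_k^2,\quad\kappa=\max(1,\sqrt r/\lambda)^d .
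$$

By (2) and (3), $\frac12\le r\le1+m\sup_k\sigma_k^2$. With $Z_i=\sqrt m\,X_{n'+i}$, define the Gaussian bridge expectation

$$
b_n(z,u)=E\Big[\exp\Big\{-\sum_{i=1}^mV(Z_i/\sqrt m)\Big\}\ \Big|\ Z_0=z+\sqrt r\,u,\ Z_m=z\Big].
$$

Then $F_n\propto T_nF_{n'}$, where

$$
T_nF(z)=\kappa\int\phi_1(u)\,b_n(z,u)\,F\Big(\frac{z+\sqrt r\,u}\lambda\Big)du .
$$

A tilde marks the same objects with $V(x)$ replaced by $\frac12x^\top Hx$. Put $\|F\|=\max(\|F\|_1,\|F\|_\infty)$, and use the same symbol for the induced operator norm. Let $\chi$ be the indicator of the unit ball, and let $\iota(F)$ be the essential infimum of $F$ on that ball.

**Lemma 8.** *There are $c_1,C_1>0$ such that the following hold for all large $n$.*

*(i) $T_n\chi\ge c_1\chi$.*

*(ii) If $F\ge0$ and $\|F\|<\infty$, then $T_nF=F^\circ+F^\bullet$ with nonnegative terms satisfying*

$$
\|F^\bullet\|\le\tfrac14c_1\|F\|,\qquad\|F^\circ\|\le C_1\,\iota(T_nF),\qquad F^\circ\le C_1\|F\|\,T_n\chi .
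$$

*(iii) $\|T_n\|\le C_1$.*

*The same statements hold for $\tilde T_n$, and $\|T_n-\tilde T_n\|\to0$.*

*Proof.* Put $s_i=m\sum_{k=n'+i+1}^n\sigma_k^2$. By (2), $s_i\le\min(1,r)\le\sqrt r$ for $i\ge1$. With $B$ a standard Brownian motion in $\mathbb R^d$, the bridge can be represented as

$$
Z_i=z+s_iu/\sqrt r+B_{s_i}-s_iB_r/r .
$$

Thus $|Z_i-z|\le|u|+\zeta$ for $1\le i\le m$, where $\zeta=\sup_{s\le1}|B_s|+|B_r|/\sqrt r$ satisfies $P(\zeta>t)\le Ce^{-ct^2}$ uniformly in $n$.

This has two consequences. First, $mV(z/\sqrt m)\to\frac12z^\top Hz$ locally uniformly. Hence, on each bounded set of pairs $(z,u)$, we have $b_n-\tilde b_n\to0$ uniformly, and $b_n$ is bounded away from zero for large $n$. Second, if $|u|\le|z|/4$ and $\zeta\le|z|/4$, then $\sum_iV(Z_i/\sqrt m)\ge c\min(|z|^2/4,m)$. It follows that

$$
\phi_1(u)\,b_n(z,u)\le Ce^{-c(|u|^2+|z|^2)}+e^{-cm}\phi_1(u). \tag{10}
$$

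For $g,F\ge0$ and every $z$,

$$
\kappa\int g(u)\,F\Big(\frac{z+\sqrt r\,u}\lambda\Big)du\le\|g\|\,\|F\|. \tag{11}
$$

Indeed, the left side is at most $\|g\|_1\|F\|_\infty$ if $\kappa=1$, and at most $\|g\|_\infty\|F\|_1$ otherwise.

For $R\ge1$, let $T_n^R$ be $T_n$ with its integrand restricted to $|z|\le R$ and $|u|\le R$. Then

$$
\|T_n-T_n^R\|\le Ce^{-cR^2}+Cm^{d/2}e^{-cm}. \tag{12}
$$

Here the first term of (10) is handled by (11). For the second term, use (11) for the supremum norm, and use Fubini's theorem with $\kappa\lambda^d=\max(\lambda,\sqrt r)^d\le Cm^{d/2}$ for the $L^1$ norm. For fixed $R$, (11) also gives $\|T_n^R\|\le C_R$ and $\|T_n^R-\tilde T_n^R\|\to0$. Together with (12) and its analogue for $\tilde T_n$, this proves (iii) and $\|T_n-\tilde T_n\|\to0$.

Let $|z|\le R$. The ball of values $u$ with center $-z/\sqrt r$ and radius $\min(1,\lambda/\sqrt r)$ has volume $c/\kappa$ and lies in $\{|u|\le4R\}$. On it, $\chi((z+\sqrt r\,u)/\lambda)=1$. So for large $n$,

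$$
T_n\chi(z)\ge c_R>0\qquad(|z|\le R). \tag{13}
$$

The case $R=1$ gives (i) and fixes $c_1$.

Now fix $R$ so that (12) is at most $c_1/4$ for large $n$, and set $F^\circ=T_n^RF$. This gives the first inequality of (ii). The third follows from (11) and (13). For the second, let $|z|,|u|\le R$ and $|z'|\le1$. Then $z+\sqrt r\,u=z'+\sqrt r\,u'$, where $u'=u+(z-z')/\sqrt r$ satisfies $|u'|\le4R$. Since $\phi_1b_n\le1$,

$$
F^\circ(z)\le\kappa\int_{|u'|\le4R}F\Big(\frac{z'+\sqrt r\,u'}\lambda\Big)du'\le C_R\,T_nF(z').
$$

As $F^\circ$ vanishes for $|z|>R$, the second inequality follows. The whole argument applies to $\tilde T_n$, and the constants can be taken common to both. $\square$

**Theorem 9.** *Suppose Assumptions 2 and 7 hold and $\sigma_n\to0$. Define*

$$
\Sigma_0=0,\qquad\Sigma_n^{-1}=(\Sigma_{n-1}+\sigma_n^2I_d)^{-1}+H. \tag{14}
$$

*Then, for every $\pi_0$,*

$$
\|\pi_n-\mathcal N(\theta_\star,\Sigma_n)\|_{\rm TV}\to0,
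$$

*and the eigenvalues of $m_n\Sigma_n$, $n\ge1$, are bounded away from zero and infinity.*

*Proof.* For the quadratic log likelihood and the prior $\delta_0$, the iterates (1) are exactly $\mathcal N(0,\Sigma_n)$, and (14) is the Kalman recursion (compare Gerber and Douc, 2022, Section 2.3). So the $\mathcal N(0,m_n\Sigma_n)$ density $\tilde F_n$ satisfies $\tilde F_n\propto\tilde T_n\tilde F_{n'}$.

*Step 1: a uniform bound.* Let $\varrho(F)=\|F\|/\iota(F)$. By Lemma 8(i), $\iota(T_nF)\ge c_1\iota(F)$. Part (ii) then gives

$$
\varrho(T_nF)\le C_1+\tfrac14\varrho(F). \tag{15}
$$

By (1) and Assumption 7, $\varrho(F_n)<\infty$ for every large $n$. Since $n'<n$ and $n'\to\infty$, induction with (15) shows that $\varrho(F_n)$ is bounded for large $n$. The same holds for $\varrho(\tilde F_n)$. Let $D\ge2C_1$ be a common bound.

The inequality $\tilde F_n(0)\le D\,\iota(\tilde F_n)$ bounds the smallest eigenvalue of $m_n\Sigma_n$ from below. The inequality $1\le D\tilde F_n(0)$ bounds its determinant from above. This proves the assertion on eigenvalues.

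*Step 2: forgetting.* Fix $J$. Put $n_0=n$ and $n_{j+1}=n_j'$, and take $n$ so large that Lemma 8 and Step 1 apply at $n_0,\dots,n_J$. Let $S_0$ be the identity, $S_j=T_{n_0}\cdots T_{n_{j-1}}$, and

$$
\Lambda_j(F)=\int S_jF,\qquad K_j=\sup\{\Lambda_j(F)/\Lambda_j(\chi):F\ge0,\ \|F\|\le1\}.
$$

For $F\ge0$ with $\|F\|\le1$, Lemma 8 gives

$$
\Lambda_{j+1}(F)\le C_1\Lambda_{j+1}(\chi)+\tfrac14c_1K_j\Lambda_j(\chi),\qquad\Lambda_{j+1}(\chi)\ge c_1\Lambda_j(\chi).
$$

Hence $K_{j+1}\le C_1+K_j/4$, and so $K_j\le K:=\max(2C_1,1/\|\chi\|_1)$. Put $\beta=1/(2KD)$, which does not depend on $J$ or $n$.

Let $j\le J$, and let $F,G\ge0$ satisfy $\varrho(F),\varrho(G)\le D$ and $\Lambda_j(F)=\Lambda_j(G)=1$. We claim that

$$
\|S_jF-S_jG\|_1\le2(1-\beta)^j. \tag{16}
$$

This is clear for $j=0$. For $j\ge1$, set $g=\beta\chi/\Lambda_j(\chi)$. Since $1=\Lambda_j(F)\le KD\,\iota(F)\Lambda_j(\chi)$, we have $g\le\frac12\iota(F)\chi$. In particular $\beta\le\frac12$, $F-g\ge0$ and $\varrho(F-g)\le2D$. By (15), the function

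$$
\hat F=T_{n_{j-1}}(F-g)/(1-\beta)
$$

satisfies $\varrho(\hat F)\le D$, and $\Lambda_{j-1}(\hat F)=1$. Define $\hat G$ in the same way. Then $S_j(F-G)=(1-\beta)S_{j-1}(\hat F-\hat G)$, and (16) follows by induction.

*Step 3: comparison with the Gaussian recursion.* Let $F_n^*$ be the probability density proportional to $S_J\tilde F_{n_J}$. By (16), $\|F_n-F_n^*\|_1\le2(1-\beta)^J$. By Lemma 8, $\|S_J-\tilde S_J\|\to0$ as $n\to\infty$, while

$$
\int\tilde S_J\tilde F_{n_J}\ge c_1^JD^{-1}\|\chi\|_1\,\|\tilde F_{n_J}\|.
$$

Since $\tilde F_n\propto\tilde S_J\tilde F_{n_J}$, it follows that $\|F_n^*-\tilde F_n\|_1\to0$. Thus $\limsup_n\|F_n-\tilde F_n\|_1\le2(1-\beta)^J$, and $J$ was arbitrary. $\square$

**Corollary 10.** *Suppose Assumptions 2 and 7 hold and $\sigma_n=sn^{-\alpha}$ with $s,\alpha>0$. Put $\gamma=\min(\alpha,1)$ and let $\Theta_n\sim\pi_n$. The law of $n^{\gamma/2}(\Theta_n-\theta_\star)$ converges in total variation to $\mathcal N(0,\Gamma)$, where*

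$$
\Gamma=\begin{cases}sH^{-1/2},&\alpha<1,\\ \tfrac12H^{-1}\{I_d+(I_d+4s^2H)^{1/2}\},&\alpha=1,\\ H^{-1},&\alpha>1.\end{cases}
$$

*Proof.* Diagonalize $H$. For an eigenvalue $h$, the corresponding eigenvalue $x_n$ of $\Sigma_n^{-1}$ satisfies $x_n=f_n(x_{n-1})$ for $n\ge2$. Here $f_n(x)=h+x/(1+\sigma_n^2x)$ is increasing and 1-Lipschitz on $[0,\infty)$. For $u>0$,

$$
un^\gamma-f_n(u(n-1)^\gamma)\to u\,\mathbf 1\{\alpha\ge1\}+s^2u^2\,\mathbf 1\{\alpha\le1\}-h .
$$

The limit increases in $u$ and has one positive zero $u_*$. If $u>u_*$, then $(x_n-un^\gamma)_+$ is eventually nonincreasing, hence bounded. If $u<u_*$, the same holds for $(un^\gamma-x_n)_+$. Therefore $x_n/n^\gamma\to u_*$. The number $1/u_*$ is the corresponding eigenvalue of $\Gamma$, and Theorem 9 completes the proof. $\square$

Among these schedules, Theorem 1 covers $\alpha>1/2$, but the data cloning covariance $H^{-1}/n$ of Lele et al. (2007) survives only for $\alpha>1$.

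It remains to show that the Dini condition cannot be weakened. We exploit the preference of mutating populations for wide peaks, known as survival of the flattest (Wilke et al., 2001). A chain of ever wider bumps, combined with small but increasing scales, acts as a ratchet.

Let $d=1$. Write $f\preceq g$ if $f(y)g(x)\le f(x)g(y)$ whenever $x<y$. We use the following standard facts on this likelihood ratio order (Karlin, 1968). It is preserved when both functions are convolved with the same Gaussian or multiplied by the same nonnegative function, and when $f$ alone is multiplied by a nonnegative nonincreasing function. For probability densities it implies $\int_x^\infty f\le\int_x^\infty g$ for all $x$.

**Lemma 11.** *Let $\omega$ be a modulus that is not Dini, let $\ell_0:\mathbb R\to\mathbb R$ be bounded and Lipschitz, and let $0<\epsilon<1$. There are a Lipschitz function $\psi:\mathbb R\to[0,\epsilon]$ with modulus $\epsilon\omega$, and a finite list of scales in $(0,\epsilon)$, with the following property. For $\ell=\ell_0+\psi$, the maps (1) with these scales carry $\delta_{-1}$ to a measure that gives mass greater than $1-\epsilon$ to $(1,\infty)$.*

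*Proof.* Let $L\ge1$ be a Lipschitz constant of $\ell_0$. We have $\sum_i\omega(100^{-i})=\infty$, and the terms with $\omega(100^{-i})<10^{-i}$ have a finite sum. So we can choose $0<w_1<\dots<w_J$, with $w_J$ as small as we wish, such that $w_{j+1}\ge100w_j$ and $\omega(w_j)\ge\sqrt{w_j}$, and such that the quantities

$$
a_j=\epsilon\,\omega(w_j),\qquad\Delta_j=\frac{a_j}{500L},\qquad x_j=-1+\Delta_1+\dots+\Delta_j
$$

satisfy $x_J\ge2$. Both $a_j$ and $\Delta_j$ are nondecreasing. Since $a_j\ge\epsilon\sqrt{w_j}$, taking $w_J$ small ensures that for all $j$,

$$
a_j\le\epsilon,\qquad w_j\le\epsilon/L,\qquad\Delta_j\ge5w_j,\qquad e^{178}/a_j\le e^{\Delta_j/w_j},\qquad e^{-1/(2w_j)}<\epsilon. \tag{17}
$$

Let $\psi_j$ equal $a_j$ on $[x_j-4w_j,x_j-2w_j]$, vanish outside $(x_j-5w_j,x_j-w_j)$, and be linear in between. Put $\psi=\sum_j\psi_j$. By concavity of $\omega$,

$$
|\psi_j(x)-\psi_j(y)|\le a_j\min(1,|x-y|/w_j)\le\epsilon\,\omega(|x-y|).
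$$

The supports are disjoint, so $\psi=\max_j\psi_j$ also has modulus $\epsilon\omega$.

The list of scales has $J$ stages. Stage $j$ consists of $t_j=\lfloor1/(Lw_j)\rfloor$ steps of scale $w_j\sqrt{a_j}/4$. During stage $j$ we multiply the likelihood by $\mathbf 1_{(-\infty,x_j]}$. By the facts on $\preceq$, this can only decrease the final mass of $(1,\infty)$. Let $\mu_j$ be the resulting measure after stage $j$, with $\mu_0=\delta_{-1}$. We prove by induction that

$$
\int e^{(x_j-x)/w_j}\,\mu_j(dx)\le e^{\Delta_j/w_j},\qquad1\le j\le J. \tag{18}
$$

This suffices, since it gives $\mu_J((-\infty,1])\le e^{(\Delta_J-1)/w_J}<\epsilon$.

Fix $j$ and drop it from $a,w,\Delta,t$. In the coordinate $y=x_j-x$, the stage is a Gaussian walk $Y_0,\dots,Y_t$ with step variance $\sigma^2=aw^2/16$, weighted at each step by

$$
g(y)=\mathbf 1\{y\ge0\}\exp\{\ell_0(x_j-y)-\ell_0(x_j)+\psi(x_j-y)\}.
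$$

Let $I=[w,5w]$, and let $E_y$ denote expectation for the walk started at $y$. We claim that for $0\le s\le t$,

$$
E_y\prod_{k=1}^sg(Y_k)\ge e^{3as/4-33y/w}\qquad(w\le y\le3\Delta), \tag{19}
$$

$$
E_y\Big[e^{Y_s/w}\prod_{k=1}^sg(Y_k)\mathbf 1\{Y_k\notin I\}\Big]\le2e^{as/4+2y/w}\qquad(y\ge0). \tag{20}
$$

For (19), consider the deterministic path that moves linearly from $y$ to $3w$ in $\lceil y/(aw)\rceil$ steps and then stays there. Since $|y-3w|\le2y$, Lemma 4 shows that the walk stays within $w$ of this path up to time $s$ with probability at least $e^{-as/10-32y/w}$. On that event $0\le Y_k\le4\Delta$, so $\ell_0$ costs at most $4L\Delta=a/125$ per step. Also $\psi(x_j-Y_k)=a$ at all but at most $y/(aw)$ steps. This gives (19).

For (20), put $f(y)=\exp\{\sum_{i<j}\psi_i(x_j-y)\}-1$. Then

$$
\|f\|_1\le6\sum_{i<j}a_iw_i\le6aw/99,\qquad g(y)\le e^{Ly}(1+f(y))\quad\text{for }y\notin I .
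$$

Since $Ls\le1/w$, the functional $Y_s/w+L\sum_{k=1}^sY_k$ has coefficients in $[0,2/w]$ on $Y_0$ and on each increment. Exponential tilting therefore bounds the left side of (20) by $e^{2y/w+as/8}E'\prod_{k=1}^s(1+f(Y_k))$, where under $E'$ the walk has an added deterministic drift. Its $i$-step transition densities are still at most $(2\pi i\sigma^2)^{-1/2}$. Expand the product, as in the proof of Khas'minskii's lemma, and sum over the gaps between the selected times. These gaps total at most $s$, so

$$
E'\prod_{k=1}^s(1+f(Y_k))\le e^{as/8}\sum_{p\ge0}\Big(\|f\|_1\sum_{i\ge1}\frac{e^{-ai/8}}{\sqrt{2\pi i\sigma^2}}\Big)^p .
$$

Comparison with an integral bounds the bracket by $2\|f\|_1/(\sigma\sqrt a)\le48/99<1/2$. This gives (20).

At the start of the stage, $Y_0\ge\Delta$ and $Ee^{2Y_0/w}\le e^{4\Delta/w}$. For $j=1$ this holds because $Y_0=\Delta$. For $j>1$ it follows from (18) at $j-1$, Jensen's inequality and $\Delta_{j-1}\le\Delta$. Markov's inequality gives $P(Y_0\le3\Delta)\ge1/2$. By (19), the total weight $\mathcal Z=E\prod_{k=1}^tg(Y_k)$ is therefore at least $\frac12e^{3at/4-99\Delta/w}$.

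The left side of (18) equals $\mathcal Z^{-1}E[e^{Y_t/w}\prod_{k=1}^tg(Y_k)]$. We split it according to the last visit to $I$ among the times $1,\dots,t$.

By (20), paths with no visit contribute at most $4e^{103\Delta/w-at/2}$. This is at most $4$, because $at/2\ge a/(4Lw)=125\Delta/w$.

For a last visit at time $t-s$, let $\nu=E[\mathbf 1\{Y_{t-s}\in I\}\prod_{k=1}^{t-s}g(Y_k)]$. By (20), these paths contribute at most $2\nu e^{as/4+10}/\mathcal Z$. By (19), $\mathcal Z\ge\nu e^{3as/4-165}$.

The total is thus at most

$$
4+2e^{175}\sum_{s\ge0}e^{-as/2}\le e^{178}/a,
$$

and (18) follows from (17). $\square$

**Theorem 12.** *Let $\omega$ be a modulus that is not Dini. There is a bounded $\ell:\mathbb R\to\mathbb R$, with a constant multiple of $\omega$ as modulus, that satisfies Assumption 2, has a unique maximizer $\theta_\star\in(-1,1)$, and has the following property. For every $\pi_0$ there is a schedule with $\sigma_n\to0$ and*

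$$
\limsup_{n\to\infty}\pi_n((1,\infty))=1 .
$$

*Proof.* Let $\mathcal X$ be the Banach space obtained as the closure of the bounded Lipschitz functions under the norm

$$
\|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega(|x-y|)} .
$$

Let $\mathcal O$ be the open set of $\ell\in\mathcal X$ with $\sup_x|\ell(x)+\min(|x|,1)|<1/4$. Every $\ell\in\mathcal O$ is continuous and satisfies Assumption 2 with $\mathcal M\subset(-1,1)$. For each integer $q\ge2$, consider two properties of $\ell\in\mathcal O$.

1. The diameter of $\mathcal M$ is less than $1/q$.
2. Some finite list of scales in $(0,1/q)$ carries $\delta_{-1}$ to a measure with mass greater than $1-1/q$ on $(1,\infty)$.

Both persist under small uniform perturbations of $\ell$, so they define open sets. The first set is dense, since we may subtract a small multiple of $\min(|x-\theta|,1)$ with $\theta\in\mathcal M$. The second is dense by Lemma 11. By Baire's theorem, some $\ell\in\mathcal O$ has both properties for all $q$. Its maximizer $\theta_\star$ is unique. Since $\phi_\sigma(\cdot+1)\preceq\phi_\sigma(\cdot-\theta_\star)$, property 2 also holds with $\delta_{\theta_\star}$ in place of $\delta_{-1}$.

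Start with $\sigma_1=1$ and extend the schedule for $q=2,3,\dots$ as follows. The current iterate $\pi_n$ has full support. Applying $k$ unperturbed Bayes updates to it gives the measure proportional to $e^{k\ell}\pi_n$, which tends weakly to $\delta_{\theta_\star}$ as $k\to\infty$. Because $\ell$ is bounded and continuous, the map (1) is weakly continuous jointly in the measure and in $\sigma\ge0$. So, for large $k$, appending $k$ zero scales and then the $q$th list gives the open set $(1,\infty)$ mass greater than $1-1/q$. By the same continuity, this remains true when the zeros are replaced by a sufficiently small number in $(0,1/q)$. Append these scales and pass to $q+1$. The resulting schedule tends to zero and has the stated property. $\square$
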